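\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, mathtools, enumerate, cite, hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\overline{\mathcal{N}}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title[Quantized Consensus without Network Knowledge]{Consensus from Quantized Relative State Measurements without Messages or Network Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study first-order continuous-time agents that sample relative states through a saturating uniform quantizer with an adjustable range and an odd number $R\geq 3$ of levels. Measurements are noise-free, and clocks run at the same speed. We construct one protocol that achieves exponential consensus on every fixed directed graph with a spanning tree, at any prescribed decay rate $\omega<\tau^{-1}\log\max\{2,R/2\}$, when the inter-event times are at most $\tau$ and bounded away from zero. The agents are anonymous, sample asynchronously, exchange no messages, and need no information on the network or the initial states, which affect only the multiplicative constant. The states never leave their initial interval. If the agents have distinct labels and may leave this interval, then every $\omega<\tau^{-1}\log R$ is achieved. In the worst case over graphs, neither limit can be exceeded by a deterministic message-free protocol of the respective kind with inter-event times at least $\tau$. For connected undirected graphs with known bounds on the diameter and the initial disagreement, three levels also suffice without any saturation.
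\end{abstract}

\maketitle

\section{Introduction}
Agents that coordinate by on-board sensing often see only their positions relative to one another. They obtain these at isolated times and with finitely many digits. It is then natural to ask how accurate and how frequent the measurements must be for consensus at a given speed, and how much the agents must know in advance.

Wakaiki \cite{Wakaiki} studied this question for first-order agents on a connected undirected graph. In his scheme, the agents use an $R$-level quantizer with a common range that decays like $e^{-\omega t}$, and they send messages to their neighbors in order to compute sampling times. His main result \cite[Theorem~4.6]{Wakaiki} gives consensus with decay rate $\omega$, without quantizer saturation, under conditions that include
\begin{equation}
\label{eq:W}
\delta_i+\frac{d_i}{R}<\frac{\gamma}{2\Gamma_\infty},\qquad \omega<\gamma\leq\lambda_2 .
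\end{equation}
Here $d_i$ is the degree of agent~$i$, $\delta_i$ is its triggering threshold, $\lambda_2$ is the algebraic connectivity, and $\Gamma_\infty\geq1$ is another constant of the graph. A bound on the initial disagreement must also be known. On a path with $N$ vertices, \eqref{eq:W} requires at least of order $N^2$ levels and permits a rate of order at most $N^{-2}$. The need for global parameters and for a common range is named as a drawback in \cite[Remark~4.8]{Wakaiki}, and directed graphs are left there for future work.

We keep the agent dynamics, the uniform quantizer, and the piecewise-constant inputs of \cite{Wakaiki}, and we change the protocol. Throughout, the graph is fixed, $R\geq 3$ is odd, measurements are noise-free, and clocks run at the same speed. Our contributions are the following.

1. Suppose that a saturated sensor returns its extreme level with the correct sign. We give a single protocol that achieves any prescribed decay rate $\omega$ with
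\[
\omega\tau_{\max}<\log\max\{2,R/2\}
\]
on every directed graph with a spanning tree and from every initial state (Theorem~\ref{thm:main}). Each agent may use any self-triggering rule with inter-event times in a given interval $[\tau_{\min},\tau_{\max}]$, where $\tau_{\min}>0$. No messages, labels, network parameters, initial bound, common range, or common time origin are used. The states stay in their initial interval.

2. For inter-event times at least $\tau$, no deterministic message-free protocol with this interval property exceeds the rate $\tau^{-1}\log\max\{2,R/2\}$ on all such graphs. Without the interval property the limit is $\tau^{-1}\log R$, and agents with distinct labels approach it, again without network knowledge (Proposition~\ref{prop:upper} and Theorem~\ref{thm:label}).

3. Suppose that saturation is forbidden, as in \cite{Wakaiki}, and that the initial disagreement has a known bound. On a connected undirected graph of diameter $D$, three levels and synchronous sampling with period $\tau$ give every rate with $\omega\tau\leq1/(6D)$ (Theorem~\ref{thm:unsat}). The order $1/D$ is optimal for interval-preserving, message-free protocols of identical synchronous agents with a common exponentially decaying range (Proposition~\ref{prop:unsat}).

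Several earlier works obtain some of these features. The self-triggered ternary controllers of De Persis and Frasca \cite{DePersis} use relative measurements on undirected graphs and need no network parameters. With an infinite-level quantizer they reach a neighborhood of consensus, and their asymptotic version uses unquantized measurements and absolute time. Signs of relative states are used for distributed optimization in \cite{Zhang}, with sublinear rates. Exponential consensus with finitely many levels is proved in \cite{Carli,Li}, where the agents encode and transmit absolute states and the design depends on the spectrum of the network. The recent scheme \cite{Compression} for directed networks coordinates the quantizers through messages and a bound on the diameter. Event-triggered protocols free of global parameters, such as \cite{Cheng}, also rely on communication. We know of no earlier protocol that attains a network-independent exponential rate from finite-level relative measurements on an unknown graph. Table~\ref{table} compares our results with \cite{Wakaiki}.

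\begin{table}[b]
\caption{Comparison with \cite{Wakaiki}. Here $E_0$ bounds the initial disagreement.}
\label{table}
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|lll}
 & \cite[Theorem 4.6]{Wakaiki} & Theorem~\ref{thm:main} & Theorem~\ref{thm:unsat}\\ \hline
Graph & undirected & directed & undirected\\
Levels & $R>2d_i\Gamma_\infty/\gamma$ & $R\geq3$ & $R\geq3$\\
Rate & below $\lambda_2$ & $\omega\tau_{\max}<\log\max\{2,R/2\}$ & $\omega\tau\leq1/(6D)$\\
Global data & $\lambda_2$, $\Gamma_\infty$, $\max_i d_i$, $E_0$ & none & $D$, $E_0$\\
Messages & yes & no & no\\
Saturation & avoided & allowed & avoided
\end{tabular}
\end{table}

We use several known ideas. Zooming in and out is due to Brockett and Liberzon \cite{Brockett}, and repeated zooming against disturbances appears in \cite{LiberzonNesic}. Following the largest neighbor is max-consensus; see, e.g., \cite{Cortes}. Minima and maxima are combined in \cite{CharronBost} to handle rooted graphs with exact messages. Reversing a direction on ever longer ranges of an adaptive parameter goes back to Nussbaum \cite{Nussbaum}, and searching through a list of controllers goes back to M{\aa}rtensson \cite{Martensson}. The bound $\log R$ is the usual data-rate bound \cite{Tatikonda}.

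The main difficulty is that max-consensus fails on a graph that is not strongly connected. A group of followers above the leader must switch to min-consensus, and it must do so without messages or a shared time origin. We let each agent read its direction from the same counter that sets its range. The ranges grow superexponentially with the counter. As a result, an agent either has the direction of the most advanced agents in its group, or it is so close to its neighbors that its direction does not matter.

Section~\ref{sec:model} describes the model and the protocol, and Section~\ref{sec:prelim} collects estimates for a single agent. The main theorem is proved in Section~\ref{sec:analysis}. Section~\ref{sec:optimal} treats optimal rates, Section~\ref{sec:unsat} treats unsaturated quantizers, and Section~\ref{sec:conclusion} lists open questions.

Notation: We write $\mathbb{N}_0$ for the set of nonnegative integers and $\osc(v)\coloneqq\max_iv_i-\min_iv_i$ for $v\in\mathbb{R}^N$. Logarithms are natural.

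\section{System Model}
\label{sec:model}
\subsection{Multi-agent system}
Let $N\geq2$ and $\cN\coloneqq\{1,\dots,N\}$. Agent $i\in\cN$ has a scalar state governed by
\[
\dot x_i(t)=u_i(t),\qquad t\geq0.
\]
It can measure $x_j-x_i$ for $j$ in a set $\cN_i\subseteq\cN\setminus\{i\}$ of \emph{neighbors}. We put $\bN_i\coloneqq\cN_i\cup\{i\}$. The directed graph $G$ has an edge from $j$ to $i$ when $j\in\cN_i$, and $D$ denotes the largest finite distance in $G$.

\begin{assumption}
\label{as:graph}
The graph $G$ has a spanning tree, i.e., some vertex has a directed path to every other vertex.
\end{assumption}

\subsection{Quantization scheme}
Let $R=2R_0+1\geq3$ be odd. For a range $E>0$, let $Q_{E,R}$ be the odd function given by
\[
Q_{E,R}[z]\coloneqq\frac{2E}{R}\,\#\left\{p\in\{1,\dots,R_0\}:\frac{(2p-1)E}{R}<z\right\},\qquad z\geq0.
\]
On $[-E,E]$ this is the quantizer of \cite{Wakaiki}. For $|z|>E$ it is \emph{saturated} and returns its extreme level.

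At each of its sampling times $0\leq t_0^i<t_1^i<\cdots$, agent~$i$ chooses one range $E$ and obtains the \emph{readings} $Q_{E,R}[x_j-x_i]$, $j\in\cN_i$. It then fixes its next sampling time and an input that is held until that time. Before $t_0^i$ the input is zero. A \emph{protocol} is a deterministic rule by which every agent makes these choices from its own readings so far. In particular, there are no messages.

\begin{definition}
\label{def:consensus}
Given $E_0>0$, an initial state is \emph{admissible} if $|x_i(0)-\frac1N\sum_jx_j(0)|\leq E_0$ for all $i$. A protocol \emph{achieves the decay rate} $\omega>0$ if there is $K>0$ such that
\[
\osc(x(t))\leq Ke^{-\omega t}
\]
for all $t\geq0$ and all admissible initial states. It is \emph{interval preserving} if, for every admissible initial state, all states remain in $[\min_jx_j(0),\max_jx_j(0)]$.
\end{definition}

\subsection{Triggering mechanism and control inputs}
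Any self-triggering rule that satisfies the next assumption may be used. Periodic sampling with individual periods and phases is an example. Set
\[
\rho\coloneqq\max\{2,R/2\}.
\]

\begin{assumption}
\label{as:time}
For all $i\in\cN$ and $k\in\mathbb{N}_0$,
\[
0<\tau_{\min}\leq t_{k+1}^i-t_k^i\leq\tau_{\max},
\]
and the decay parameter $\omega$ satisfies $0<\omega\tau_{\max}<\log\rho$.
\end{assumption}

For a positive integer $m$, define
\[
H\coloneqq(m+2)\tau_{\max},\qquad\lambda\coloneqq e^{\omega H},\qquad\beta\coloneqq\rho^{-m},\qquad\Lambda\coloneqq\beta^{-3}.
\]
By Assumption~\ref{as:time}, we can fix $m$ so large that
\begin{equation}
\label{eq:m}
6\beta\lambda\leq1,\qquad\text{and hence}\qquad\Lambda\geq216\lambda^3 .
\end{equation}
These constants are common to all agents and depend only on $R$, $\omega$, and $\tau_{\max}$. Agent~$i$ picks any $\varepsilon_i>0$ and uses the thresholds
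\[
a_\ell^i(t)\coloneqq\varepsilon_i\Lambda^{\ell^2}e^{-\omega(t-t_0^i)},\qquad\ell\in\mathbb{N}_0,
\]
which involve only the time elapsed since its own start.

\begin{algorithm}[Action of agent $i$]
\label{alg}
The agent keeps a \emph{counter} $\ell$, initially $0$. Its \emph{stage} is $n\coloneqq\lfloor\sqrt\ell\rfloor$, and its \emph{direction} is $\sigma\coloneqq(-1)^n$. Write
\[
g_i\coloneqq\max_{j\in\bN_i}\sigma(x_j-x_i)\geq0 .
\]
The agent repeats the following \emph{cycle}, in which $t$ denotes the current sampling time.

\smallskip\noindent
\textbf{Step 1} (wide test, one sample). Set $u_i=0$. If $|x_j-x_i|>a^i_{(n+1)^2}(t)$ for some $j\in\cN_i$, the test \emph{fails}: set $\ell$ to $(n+1)^2$ and start a new cycle at the next sampling time.

\smallskip\noindent
\textbf{Step 2} (narrow test, one sample). Set $u_i=0$ and $w\coloneqq a_\ell^i(t)$. If $g_i>w$, the test \emph{fails}: set $\ell$ to $\ell+1$ and start a new cycle at the next sampling time.

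\smallskip\noindent
\textbf{Step 3} (moves, $m$ samples). Put $w_\mu\coloneqq\rho^{-\mu}w$ and $\Delta_\mu\coloneqq(w_\mu-w_{\mu+1})/(R-2)$. For $\mu=0,\dots,m-1$, at the next sampling time $t_k^i$, set
\[
P_\mu\coloneqq\max\big\{0,\;Q_{R\Delta_\mu,R}[g_i]-\Delta_\mu\big\},\qquad
u_i=\frac{\sigma(1-\beta)P_\mu}{t_{k+1}^i-t_k^i}.
\]
\end{algorithm}

The algorithm uses only readings. Since $Q_{E,R}$ is odd and nondecreasing, we have $Q_{E,R}[g_i]=\max_{j\in\bN_i}\sigma Q_{E,R}[x_j-x_i]$. Moreover, $|z|>\theta$ if and only if $Q_{R\theta,R}[z]\neq0$.

A cycle is \emph{complete} if both tests are passed. Every cycle lasts at most $H$. We write $\ell_i(t)$ for the counter of agent~$i$ after any update at time $t$. It is nondecreasing, and it is constant during a move. The stage increases by at most one at a time.

\section{Preliminaries}
\label{sec:prelim}
In this section and the next, Assumptions~\ref{as:graph} and \ref{as:time} hold and all agents run Algorithm~\ref{alg}. The following quantities serve only the analysis:
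\[
\varepsilon\coloneqq\min_i\varepsilon_i,\quad
\kappa\coloneqq\max_i\frac{\varepsilon_ie^{\omega t_0^i}}{\varepsilon},\quad
C\coloneqq\frac{\lambda}{1-e^{-\omega\tau_{\min}}},\quad
a_\ell(t)\coloneqq\varepsilon\Lambda^{\ell^2}e^{-\omega t}.
\]
We shall often use
\[
a_\ell\leq a_\ell^i\leq\kappa a_\ell,\qquad e^{\omega t_0^i}\leq\kappa,\qquad a_{\ell+1}=\Lambda^{2\ell+1}a_\ell .
\]
Let $L_0$ be the smallest positive integer such that
\begin{equation}
\label{eq:L0}
\Lambda^{L_0}\geq\max\big\{C\kappa^2,\;\osc(x(0))/\varepsilon\big\}.
\end{equation}
In particular, $\osc(x(0))\leq a_{L_0}(0)$.

\subsection{Basic properties of the moves}
\begin{lemma}
\label{lem:move}
The moves of agent $i$ have the following properties.
\begin{enumerate}[a)]
\item $0\leq P_\mu\leq w_\mu-w_{\mu+1}$. If $P_\mu<w_\mu-w_{\mu+1}$, then $g_i-P_\mu\leq w_{\mu+1}$.
\item For every nonzero move that begins at a time $t$, there is $j\in\cN_i$ such that the move is directed toward $x_j(t)$ and ends at least $w/\Lambda$ short of $x_j(t)$.
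\item All states remain in $[\min_jx_j(0),\max_jx_j(0)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $P_\mu$ is the largest of $\Delta_\mu,3\Delta_\mu,\dots,(R-2)\Delta_\mu$ that is smaller than $g_i$, and it is $0$ if there is none. Also, $\Delta_\mu=w_{\mu+1}$ for $R=3$, and $\Delta_\mu=w_{\mu+1}/2$ for $R\geq5$.

a) The largest possible value of $P_\mu$ is $(R-2)\Delta_\mu=w_\mu-w_{\mu+1}$. If it is not attained, then $g_i-P_\mu\leq\Delta_\mu$ for $R=3$, and $g_i-P_\mu\leq2\Delta_\mu$ for $R\geq5$.

b) Let $j$ attain the maximum in $g_i$. If $P_\mu>0$, then $g_i>P_\mu\geq\Delta_\mu\geq\beta w/2$. Hence $g_i-(1-\beta)P_\mu\geq\beta^2w/2\geq w/\Lambda$.

c) This follows from b) by induction over the sampling times of all agents, of which every bounded interval contains finitely many.
\end{proof}

\begin{lemma}
\label{lem:travel}
Let $L\geq L_0$ be an integer.
\begin{enumerate}[a)]
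\item The total distance that agent $i$ travels after time $t$ while $\ell_i\leq L$ is at most $C\kappa a_L(t)$, and $C\kappa a_L(t)\leq a_{L+1}(t)$.
\item If $\ell_i\leq L$ at all times, then $x_i$ has a limit $c_i$, and $|x_i(t)-c_i|\leq a_{L+1}(t)$ for all $t\geq0$. Every neighbor whose state converges has the same limit.
\end{enumerate}
\end{lemma}
\begin{proof}
a) By Lemma~\ref{lem:move}.a), a complete cycle with counter at most $L$ and narrow test at time $t'$ contributes at most $w\leq\kappa a_L(t')$. Only times $t'\geq t-H$ matter, and they are at least $\tau_{\min}$ apart. Summing the geometric series gives the first bound. The second follows from \eqref{eq:L0}.

b) The first statement follows from a). Since the counter is bounded, all late wide tests are passed, and their thresholds tend to zero. This gives the second statement.
\end{proof}

\subsection{An estimate between complete cycles}
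An agent may fail many tests in a row. The next lemma shows that the resulting delay costs only one step in the sequence of thresholds.

\begin{lemma}
\label{lem:delay}
Let $L\geq L_0$ be an integer, let $0\leq s\leq t$, and assume that $\ell_i\leq L$ on $[0,t)$. For some $y\in\mathbb{R}$, let $\phi$ be one of the functions $y-x_i$ and $|y-x_i|$. Suppose that $\phi(t')\leq2\kappa a_L(t')$ holds for $t'=s$ and for some time $t'$ in each complete cycle of agent $i$ contained in $[s,t]$. Then
\[
\phi(t)\leq\frac{a_{L+1}(t)}{2\lambda}.
\]
\end{lemma}
\begin{proof}
If $t-s\geq t_0^i+(L+2)H$, then $[t-(L+2)H,t]$ contains $L+1$ entire cycles. Each failed test raises the counter, so one of these cycles is complete, and we take $t'$ in it as in the hypothesis. Otherwise we take $t'=s$. In both cases $e^{\omega(t-t')}\leq\kappa\lambda^{L+2}$. Lemma~\ref{lem:travel}.a) and \eqref{eq:L0} give
\[
\phi(t)\leq(2\kappa+C\kappa)a_L(t')\leq3C\kappa^2\lambda^{L+2}a_L(t)\leq\frac{3\lambda^{L+2}}{\Lambda^{L+1}}\,a_{L+1}(t).
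\]
Finally, $\Lambda^{L+1}\geq216\lambda^{L+3}$ by \eqref{eq:m}.
\end{proof}

\section{Consensus Analysis}
\label{sec:analysis}
By Lemma~\ref{lem:travel}.b), it is enough to bound the counters. We consider first one agent, then one strongly connected component, and finally the whole graph. Set
\[
n_0\coloneqq L_0+2D+2 .
\]
Replacing $x$ by $-x$ reverses all directions and changes nothing else. Hence an argument for an even stage also applies, after reflection, to an odd stage.

\subsection{Tracking a neighbor}
\begin{lemma}
\label{lem:hop}
Let $n\geq n_0$ be even, let $L\geq n^2$ be an integer, and let $0\leq s\leq T<\infty$ and $y\in\mathbb{R}$. Assume that $\ell_i<(n+1)^2$ on $[0,T)$ and that
\begin{enumerate}[i)]
\item $x_j\leq y+a_L$ on $[s,T]$ for all $j\in\bN_i$;
\item $x_p\geq y-a_L$ on $[s,T]$ for some $p\in\bN_i$;
\item $\ell_i(s)\leq L$ and $x_i(s)\geq y-a_L(s)$.
\end{enumerate}
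Then $x_i\geq y-a_{L+2}$ on $[s,T]$. Moreover, $\ell_i(T)\leq L+1$ unless agent $i$ fails a wide test of stage $n$ at time $T$.
\end{lemma}
\begin{proof}
Put $\phi\coloneqq y-x_i$. We first show that, for $L'\in\{L,L+1\}$ and $t\in[s,T]$,
\begin{equation}
\label{eq:crude}
\ell_i\leq L'\text{ on }[0,t)\quad\Longrightarrow\quad\phi(t)\leq\frac{a_{L'+1}(t)}{2\lambda}.
\end{equation}
Consider a complete cycle in $[s,t]$. If its stage is $n$, then $x_p-x_i\leq\kappa a_{L'}$ at its narrow test. If its stage is smaller, then $x_p-x_i\leq\kappa a_{n^2}\leq\kappa a_{L'}$ at its wide test. By ii), we have $\phi\leq2\kappa a_{L'}$ at that time. Thus \eqref{eq:crude} follows from iii) and Lemma~\ref{lem:delay}.

Suppose that the counter first exceeds $L$ at a time $t_1\in(s,T]$. A failed wide test of a stage below $n$ sets the counter to at most $n^2\leq L$, and a wide test of stage $n$ cannot fail before $T$. Apart from the exception in the statement, a narrow test therefore fails at $t_1$, and $\ell_i(t_1)=L+1$. If $t_1<T$, the agent is then in stage $n$.

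We show by induction that every narrow test at a time $t\in(t_1,T]$ satisfies
\begin{equation}
\label{eq:half}
\phi(t)\leq w/2,\qquad w=a^i_{L+1}(t).
\end{equation}
Note that $a_L(t)\leq\beta w$. Hence \eqref{eq:half} and i) give $g_i\leq\phi(t)+a_L(t)\leq w$, so that the test is passed.

The first such test occurs by time $t_1+2\tau_{\max}$, and the agent has not moved since $t_1$. For this test, \eqref{eq:half} follows from \eqref{eq:crude} at $t_1$ with $L'=L$.

Now let \eqref{eq:half} hold at $t$, and let the next narrow test occur at $t^+\leq T$. Then $t^+\leq t+H$. Let $\zeta_\mu$ be the value of $y-a_L(t)-x_i$ after $\mu$ moves of the current cycle. Since $a_L$ decreases, ii) gives $\zeta_\mu\leq g_i$ at the beginning of the move with index $\mu$. We claim that
\[
\zeta_\mu\leq(1-\beta)w_\mu+\beta w,\qquad\mu=0,\dots,m .
\]
This is true for $\mu=0$, and $\zeta_{\mu+1}=\zeta_\mu-(1-\beta)P_\mu$. If $P_\mu=w_\mu-w_{\mu+1}$, the bound for $\mu+1$ follows from that for $\mu$. Otherwise Lemma~\ref{lem:move}.a) yields
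\[
\zeta_{\mu+1}\leq g_i-P_\mu+\beta P_\mu\leq w_{\mu+1}+\beta(w-w_{\mu+1}),
\]
which is again the required bound. In particular, $\zeta_m\leq2\beta w$, and so
\begin{equation}
\label{eq:cycle}
\phi(t^+)\leq3\beta w .
\end{equation}
By \eqref{eq:m}, we have $3\beta w\leq w/(2\lambda)\leq a_{L+1}^i(t^+)/2$. This completes the induction.

We have proved the statement on $\ell_i(T)$, and in all cases $\ell_i\leq L+1$ on $[0,T)$. The bound on $x_i$ now follows from \eqref{eq:crude} with $L'=L+1$.
\end{proof}

\subsection{Strongly connected components}
For a strongly connected component $S$ of $G$, define
\[
U(S)\coloneqq\Big(\bigcup_{i\in S}\cN_i\Big)\setminus S .
\]
The next lemma says that a component can leave a late stage only if all of its agents lie beyond some outside neighbor, in the direction of that stage.

\begin{lemma}
\label{lem:component}
Let $n\geq n_0$, and assume that $\ell_j<n^2$ at all times for all $j\in U(S)$. Suppose that some agent of $S$ enters stage $n+1$, and let $T$ be the first time at which this happens. Then there is $j\in U(S)$ such that
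\[
(-1)^n\big(x_k(T)-x_j(T)\big)\geq\frac34\,a_{(n+1)^2}(T)\qquad\text{for all }k\in S.
\]
\end{lemma}
\begin{proof}
We may assume that $n$ is even. Put $\nu\coloneqq n^2$, $V\coloneqq S\cup U(S)$, and $y\coloneqq\max_{j\in V}x_j(T)$. Call an agent $j\in V$ \emph{high} at time $t$ if $\ell_j(t)\geq\nu$. Before time $T$, a high agent is in stage $n$ and does not move downward. By Lemma~\ref{lem:travel}.a) with $L=\nu-1$, an agent travels at most $a_\nu(t)$ after time $t$ while it is not high. Hence
\begin{equation}
\label{eq:mono}
x_j(t')\geq x_j(t)-a_\nu(t),\qquad j\in V,\quad0\leq t\leq t'\leq T.
\end{equation}
In particular, $x_j\leq y+a_\nu$ on $[0,T]$ for all $j\in V$. This gives condition i) of Lemma~\ref{lem:hop} for all $i\in S$ and $L\geq\nu$.

Next we find agents that stay near $y$. Let $A$ be the set of times in $[0,T]$ at which some high agent of $V$ has state at least $y$. This set is closed. We define times $s'\leq s$ and an agent $r_1\in V$ in three cases.
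\begin{itemize}
\item If $A=\emptyset$, let $s=s'=T$, and choose $r_1$ with $x_{r_1}(T)=y$.
\end{itemize}
If $A\neq\emptyset$, let $s\coloneqq\min A$, and let $r_2\in V$ be high at $s$ with $x_{r_2}(s)\geq y$. Then $x_{r_2}\geq y$ on $[s,T]$.
\begin{itemize}
\item If $r_2$ becomes high exactly at time $s$, let $s'=s$ and $r_1=r_2$.
\item Otherwise $r_2$ is high and below $y$ just before $s$. It therefore reaches $y$ during an upward move that begins at some $s'\in[s-\tau_{\max},s)$. By Lemma~\ref{lem:move}.b), it has a neighbor $r_1$ with $x_{r_1}(s')\geq y$. Since $s'\notin A$, this neighbor is not high at $s'$.
\end{itemize}
In every case, $r_1$ is not high on $[0,s')$ and $x_{r_1}(s')\geq y$. Thus $x_{r_1}\geq y-a_\nu$ on $[0,s']$. On $[s',s]$, the inequality \eqref{eq:mono} gives $x_{r_1}\geq y-a_\nu(s')\geq y-\lambda a_\nu$. Consequently,
\[
x_{r_1}\geq y-a_{\nu+1}\quad\text{on }[0,s].
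\]

For all $r\in V$ and $k\in S$, there is a chain $r=i_0,i_1,\dots,i_{D+1}=k$ with $i_\alpha\in S$ and $i_{\alpha-1}\in\bN_{i_\alpha}$ for $\alpha\geq1$. Indeed, at most one step is needed to enter $S$, a shortest path between vertices of $S$ stays in $S$, and repetitions are allowed.

Take $r=r_1$ and apply Lemma~\ref{lem:hop} on $[0,s]$ successively to $i=i_\alpha$, with $p=i_{\alpha-1}$ and $L=\nu+2\alpha-1$. Condition iii) holds because $\ell_i(0)\leq1$ and, by Lemma~\ref{lem:move}.c), $y-x_i(0)\leq\osc(x(0))$. For every $k\in S$ we obtain
\[
x_k(s)\geq y-a_{\nu+2D+3}(s),
\]
and $\ell_k(s)\leq\nu+2D+2$ unless agent~$k$ fails a wide test of stage $n$ at time $s$. If $s<T$, this exception cannot occur. In that case we apply Lemma~\ref{lem:hop} again on $[s,T]$, along a chain from $r_2$, with $L=\nu+2D+2\alpha+1$.

Put $M\coloneqq\nu+4D+5$. Whether $s=T$ or $s<T$, every $k\in S$ satisfies
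\[
y-a_M(T)\leq x_k(T)\leq y,
\]
and $\ell_k(T)<M$ unless agent~$k$ fails a wide test of stage $n$ at time $T$.

Since $n\geq2D+3$, we have $M<(n+1)^2$. Hence an agent $i\in S$ that enters stage $n+1$ at time $T$ does so by failing a wide test. With $b\coloneqq a_{(n+1)^2}(T)$, it has a neighbor $j$ such that $|x_j(T)-x_i(T)|>b$. At time $T$, all states in $S$ lie in $[y-b/4,y]$, and $x_j(T)\leq y$. It follows that $x_j(T)<y-b$. Thus $j\in U(S)$, and the assertion holds.
\end{proof}

\subsection{Main result}
\begin{theorem}
\label{thm:main}
Let $R\geq3$ be odd, suppose that Assumptions~\ref{as:graph} and \ref{as:time} hold, and let all agents run Algorithm~\ref{alg}. For every initial state, all $\varepsilon_i>0$, and all starting times $t_0^i\geq0$, the states remain in $[\min_jx_j(0),\max_jx_j(0)]$, the counters are bounded, and there is $c\in\mathbb{R}$ such that
\begin{equation}
\label{eq:main}
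|x_i(t)-c|\leq\varepsilon\Lambda^{(L_0+5N)^4}e^{-\omega t}
\end{equation}
for all $t\geq0$ and $i\in\cN$, where $L_0$ is given by \eqref{eq:L0}. In particular, the protocol achieves the decay rate $\omega$ for every $E_0>0$.
\end{theorem}
\begin{proof}
By Assumption~\ref{as:graph}, exactly one strongly connected component $S_0$ satisfies $U(S_0)=\emptyset$. Define the \emph{height} of a component as the length of a longest path from $S_0$ to it in the acyclic graph of components. We prove by induction on $h$ that the agents in components of height $h$ never exceed stage $n_0+3h$, and that their states converge to a number $c$ that does not depend on the component.

By Lemma~\ref{lem:component}, no agent of $S_0$ enters stage $n_0+1$. By Lemma~\ref{lem:travel}.b), the states in $S_0$ have a common limit $c$.

Let $S$ have height $h\geq1$, and put $n\coloneqq n_0+3h-1$ and $\nu\coloneqq n^2$. We may assume that $n$ is even. The agents of $U(S)$ never exceed stage $n-2$, so Lemma~\ref{lem:travel}.b) gives
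\begin{equation}
\label{eq:up}
|x_j(t)-c|\leq a_{(n-1)^2}(t)\leq a_{\nu-1}(t),\qquad j\in U(S),\quad t\geq0.
\end{equation}
We must show that no agent of $S$ enters stage $n+2$. This is clear if none enters stage $n+1$. Otherwise let $T$ be the first time at which one does, and put $b\coloneqq a_{(n+1)^2}(T)$. By Lemma~\ref{lem:component} and \eqref{eq:up},
\begin{equation}
\label{eq:above}
x_k(T)\geq c+b/2\qquad\text{for all }k\in S.
\end{equation}

First we show that
\begin{equation}
\label{eq:gate}
\ell_k(T)\geq\nu\qquad\text{for every $k\in S$ that has a neighbor in $U(S)$}.
\end{equation}
Suppose that $\ell_k(T)<\nu$ for such a $k$. At each wide test that agent~$k$ passes before $T$, we then have $|c-x_k|\leq\kappa a_\nu+a_{\nu-1}\leq2\kappa a_\nu$ by \eqref{eq:up}. Also $|c-x_k(0)|\leq\osc(x(0))\leq a_\nu(0)$. Lemma~\ref{lem:delay} with $s=0$ and $L=\nu$ gives $|c-x_k(T)|\leq a_{\nu+1}(T)<b/2$, which contradicts \eqref{eq:above}.

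Next we show that
\begin{equation}
\label{eq:stay}
x_k(t)\geq c\qquad\text{for all $k\in S$ and $t\geq T$}.
\end{equation}
It suffices to check the endpoints of downward moves, in the order of their starting times. A downward move that begins before $T$ is made with a counter below $\nu$. Its length after $T$ is at most $a_\nu(T)<b/2$, so by \eqref{eq:above} it cannot violate \eqref{eq:stay}. Now let agent $k\in S$ begin a downward move at a time $t\geq T$ at which all states in $S$ are at least $c$. By Lemma~\ref{lem:move}.b), the endpoint is at least $x_j(t)+w/\Lambda$ for some $j\in\cN_k$. If $j\in S$, this is at least $c$. If $j\in U(S)$, then $w\geq a_\nu(t)$ by \eqref{eq:gate}. Hence $w/\Lambda\geq a_{\nu-1}(t)$, and the endpoint is at least $c$ by \eqref{eq:up}. This proves \eqref{eq:stay}.

Suppose that an agent of $S$ enters stage $n+2$, and let $T'>T$ be the first such time. Lemma~\ref{lem:component}, applied to the odd stage $n+1$, and \eqref{eq:up} give
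\[
x_k(T')\leq c+a_{\nu-1}(T')-\frac34a_{(n+2)^2}(T')<c
\]
for all $k\in S$. This contradicts \eqref{eq:stay}. Hence the stages in $S$ never exceed $n+1=n_0+3h$. Since $U(S)\neq\emptyset$, Lemma~\ref{lem:travel}.b) shows that all states in $S$ converge to $c$. The induction is complete.

Both $h$ and $D$ are at most $N-1$, so all counters stay below $(L_0+5N)^2$. Now \eqref{eq:main} follows from Lemma~\ref{lem:travel}.b). The interval property is Lemma~\ref{lem:move}.c). Finally, $L_0$ is bounded on the set of admissible initial states.
\end{proof}

\begin{remark}
In \cite{Wakaiki}, the bound $E_0$ is known, all agents start at time $0$, and an estimate $\osc(x(t))\leq\Omega E_0e^{-\omega t}$ with $\Omega$ independent of $E_0$ is required. Theorem~\ref{thm:main} gives this with $\varepsilon_i=E_0$, because then $\kappa=1$ and $\osc(x(0))/\varepsilon\leq2$.
\end{remark}

\begin{remark}
The improvement concerns the rate, the number of levels, and the information needed. The constant in \eqref{eq:main} is $\exp(O(N^4))$ when the other data are fixed, which is far larger than the constant $2\Gamma_\infty$ of \cite{Wakaiki}. Theorem~\ref{thm:unsat} below has a small constant. As in \cite{Wakaiki}, the limit $c$ is not claimed to be the initial average.
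\end{remark}

\begin{example}
\label{ex:path}
On a path with $N\geq3$ vertices, $\lambda_2=2-2\cos(\pi/N)\leq\pi^2/N^2$. Hence \eqref{eq:W} forces $R>4N^2/\pi^2$ and $\omega<\pi^2/N^2$. In contrast, take $R=3$, $\tau_{\min}=\tau_{\max}=1$, $\omega=1/2$, and $m=15$. Then \eqref{eq:m} holds, and Algorithm~\ref{alg} achieves the decay rate $1/2$ on every path, and on every other graph with a spanning tree. No large gain is involved: by Lemma~\ref{lem:move}.b), $|u_i|$ is at most the largest of the values $|x_j-x_i|$, $j\in\bN_i$, at the latest sampling time.
\end{example}

\section{Optimal Decay Rates}
\label{sec:optimal}
\subsection{Upper bounds}
The following bounds hold for every triggering mechanism, even if the graph and $E_0$ are known.

\begin{proposition}
\label{prop:upper}
Let $N=2$, $\cN_1=\emptyset$, and $\cN_2=\{1\}$. Suppose that a protocol with inter-event times at least $\tau>0$ achieves the decay rate $\omega$ for some $E_0>0$. Then $\omega\tau\leq\log R$. If the protocol is interval preserving, then $\omega\tau\leq\log\max\{2,R/2\}$.
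\end{proposition}
\begin{proof}
Put $z\coloneqq x_1-x_2$. The input of agent~$1$ does not depend on $z(0)$. We construct intervals $I_0\coloneqq(0,E_0]\supseteq I_1\supseteq\cdots$ such that the first $k$ readings of agent~$2$ are the same for all $z(0)\in I_k$. Given $I_k$, the time $t_k^2$, the range $E$ used at this time, and $v_k\coloneqq z(0)-z(t_k^2)$ are the same for all $z(0)\in I_k$. The reading at $t_k^2$ divides $I_k$ into at most $R$ intervals, and we let $I_{k+1}$ be a longest one. With $K$ as in Definition~\ref{def:consensus},
\[
R^{-k}E_0\leq|I_k|\leq2Ke^{-\omega t_k^2}\leq2Ke^{-\omega k\tau}.
\]
Letting $k\to\infty$ gives the first assertion.

Suppose that the protocol is interval preserving. Agent~$1$ never moves, since $z(0)=0$ is admissible. Hence $z\geq0$ at all times for $z(0)\in I_0$, and $I_k\subseteq[v_k,\infty)$. Put $\Delta\coloneqq E/R$. Then $I_k$ can be divided only at the points $v_k+\Delta,v_k+3\Delta,\dots,v_k+(R-2)\Delta$. If there are at most two pieces, then $|I_k|\leq2|I_{k+1}|$. Otherwise one piece has length $2\Delta$, so $\Delta\leq|I_{k+1}|/2$. At most one piece lies beyond the last point, and therefore
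\[
|I_k|\leq(R-2)\Delta+|I_{k+1}|\leq\frac R2|I_{k+1}|.
\]
Thus $|I_k|\geq\max\{2,R/2\}^{-k}E_0$, and the second assertion follows as before.
\end{proof}

\subsection{Agents with labels}
The two bounds in Proposition~\ref{prop:upper} differ by at most one bit per sample. We now approach the larger one, assuming that each agent knows its own label $i$. It need not know $N$ or the labels of its neighbors.

Agent~$i$ numbers the elements of $\bN_i$ from $0$ to $|\cN_i|$ in any way. Let $\pi_i(n)\in\bN_i$ be the element whose number is congruent, modulo $|\cN_i|+1$, to the exponent of the $i$-th prime in $n+1$. By unique factorization, every element of $\bN_1\times\cdots\times\bN_N$ equals $(\pi_1(n),\dots,\pi_N(n))$ for infinitely many $n$. We modify Algorithm~\ref{alg} as follows:
\begin{itemize}
\item $\rho\coloneqq R$ throughout, including Assumption~\ref{as:time} and \eqref{eq:m};
\item in stage $n$, the narrow test uses $g_i\coloneqq|x_{\pi_i(n)}-x_i|$;
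\item the input in Step 3 is $u_i=Q_{w_\mu,R}[x_{\pi_i(n)}-x_i]/(t_{k+1}^i-t_k^i)$.
\end{itemize}

\begin{theorem}
\label{thm:label}
Let $R\geq3$ be odd, and suppose that Assumptions~\ref{as:graph} and \ref{as:time} hold with $\rho=R$. For all $\varepsilon_i>0$ and $t_0^i\geq0$, the modified protocol achieves the decay rate $\omega$ for every $E_0>0$.
\end{theorem}
\begin{proof}
The move with index $\mu$ has length at most $(R-1)w_\mu/R=w_\mu-w_{\mu+1}$. This is the only property of the moves used in Lemmas~\ref{lem:travel} and \ref{lem:delay}, so both remain valid.

We need a two-sided form of Lemma~\ref{lem:hop}. Let $n\geq n_0$, $L\geq n^2$, and $p=\pi_i(n)$. Assume that $\ell_i<(n+1)^2$ on $[0,T)$, that $|x_p-y|\leq a_L$ on $[0,T]$, and that $|x_i(0)-y|\leq a_L(0)$. Then $|x_i-y|\leq a_{L+2}$ on $[0,T]$, and $\ell_i(T)\leq L+1$ unless agent~$i$ fails a wide test of stage $n$ at time $T$.

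To see this, follow the proof of Lemma~\ref{lem:hop} with $s=0$ and $\phi\coloneqq|y-x_i|$. The functions $\phi$ and $|x_p-x_i|$ differ by at most $a_L$. This gives \eqref{eq:crude}, and it shows that a narrow test is passed under \eqref{eq:half}. Only \eqref{eq:cycle} needs a new argument. With $t$ and $w$ as in \eqref{eq:half}, put $\eta\coloneqq a_L(t)\leq\beta w$. We claim that $\phi\leq w_\mu+\eta$ after $\mu$ moves. This holds for $\mu=0$. Assume it for $\mu$, and let $q$ be the next reading of $x_p-x_i$. If $q$ is the largest level $w_\mu-w_{\mu+1}$, then $y-x_i-q\leq w_{\mu+1}+\eta$. Otherwise $x_p-x_i-q\leq w_{\mu+1}$, which gives the same inequality. The lower bound is symmetric, and the claim follows. For $\mu=m$ it yields \eqref{eq:cycle}.

Now fix a spanning tree with root $r$ and depth at most $D$. Let $n\geq n_0$ be the first stage in which $\pi_r(n)=r$ and $\pi_i(n)$ is the parent of $i$ for every $i\neq r$. Put $\nu\coloneqq n^2$. Suppose that some agent enters stage $n+1$, let $T$ be the first such time, and put $y\coloneqq x_r(T)$. The root does not move in stage $n$. Hence $|x_r-y|\leq a_\nu$ on $[0,T]$ by Lemma~\ref{lem:travel}.a), and $|x_i(0)-y|\leq a_{\nu+1}(0)$ for all $i$.

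Apply the two-sided statement to the root with $L=\nu+1$, and then to the agents of depth $\alpha=1,2,\dots$ with $L=\nu+2\alpha-1$. We obtain $|x_i(T)-y|\leq a_{\nu+2D+1}(T)$ for all $i$. Since $2a_{\nu+2D+1}<a_{(n+1)^2}$, no wide test of stage $n$ fails at $T$. Therefore $\ell_i(T)\leq\nu+2D<(n+1)^2$ for all $i$, which contradicts the choice of $T$.

Thus all counters stay below $(n+1)^2$. By Lemma~\ref{lem:travel}.b) and Assumption~\ref{as:graph}, the states have a common limit, and $\osc(x(t))\leq2a_{(n+1)^2}(t)$. The stage $n$ is bounded on the set of admissible initial states.
\end{proof}

Take $\tau_{\min}=\tau_{\max}=\tau$ in Theorems~\ref{thm:main} and \ref{thm:label}. Together with Proposition~\ref{prop:upper}, they determine the supremum of the rates that one protocol with inter-event times at least $\tau$ can achieve on all graphs with a spanning tree. It is $\tau^{-1}\log\max\{2,R/2\}$ for interval-preserving protocols, with or without labels, and $\tau^{-1}\log R$ for arbitrary protocols with labels. Because the modified protocol searches for a tree, our bound on its transient is much larger than \eqref{eq:main}.

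\section{Consensus without Saturation}
\label{sec:unsat}
We return to the requirements of \cite{Wakaiki}: the graph is undirected, $E_0$ is known, the range is common, and the quantizer must never be saturated. The lower bound on $R$ in \eqref{eq:W} is unnecessary here as well. The agents need only an upper bound on $D$ to choose the parameters.

\begin{theorem}
\label{thm:unsat}
Let $G$ be undirected and connected, let $R\geq3$ be odd, and let $\omega,\tau>0$ satisfy $\omega\tau\leq1/(6D)$. Let all agents sample at the times $k\tau$, $k\in\mathbb{N}_0$, with the range $E(t)\coloneqq2RE_0e^{-\omega t}$. On $[k\tau,(k+1)\tau)$, let $u_i=E(k\tau)/(R\tau)$ if some reading of agent $i$ at time $k\tau$ is positive, and let $u_i=0$ otherwise. Then this protocol is interval preserving, and for every admissible initial state no reading is saturated and
\[
\osc(x(t))\leq5DE_0e^{-\omega t},\qquad t\geq0.
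\]
\end{theorem}
\begin{proof}
Put $\theta\coloneqq e^{-\omega\tau}$ and $\Delta_k\coloneqq2E_0\theta^k$, so that $1-\theta\leq1/(6D)$. In step $k$, an agent moves upward by $\Delta_k$ exactly when some neighbor is more than $\Delta_k$ above it. Hence the protocol is interval preserving, and an agent $r$ with the largest initial state never moves.

Let $\phi_i(k)\coloneqq x_r(0)-x_i(k\tau)\geq0$, and let $h_i$ be the distance from $r$ to $i$. We claim that
\begin{equation}
\label{eq:deficit}
\phi_i(k)\leq2h_i\Delta_k .
\end{equation}
This is clear for $i=r$, and it holds for $k=0$ because $\osc(x(0))\leq\Delta_0$. Assume it for $k$, and let $i\neq r$. If agent~$i$ moves, then $\phi_i(k+1)\leq(2h_i-1)\Delta_k$. If it does not, take a neighbor $p$ with $h_p=h_i-1$. Then $\phi_i(k+1)\leq\phi_p(k)+\Delta_k\leq(2h_i-1)\Delta_k$. Since $2h_i-1\leq2h_i\theta$, the claim follows. For $t\in[k\tau,(k+1)\tau)$ we obtain
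\[
\osc(x(t))\leq2D\Delta_k\leq4e^{1/6}DE_0e^{-\omega t}\leq5DE_0e^{-\omega t}.
\]

Let $j\in\cN_i$ and $z_k\coloneqq x_j(k\tau)-x_i(k\tau)$. Since $G$ is undirected and $E(k\tau)\geq3\Delta_k$, it remains to prove that $z_k\leq3\Delta_k$. Suppose that $z_k>\Delta_k$, and let $l<k$ be the last index with $z_l\leq\Delta_l$. It exists because $z_0\leq\Delta_0$. Agent~$i$ moves in all of the steps $l+1,\dots,k$. Therefore $z_k\leq z_{l+1}\leq2\Delta_l$, and by \eqref{eq:deficit},
\[
\Delta_{l+1}\frac{1-\theta^{k-l}}{1-\theta}=\Delta_{l+1}+\dots+\Delta_k\leq\phi_i(l+1)\leq2D\Delta_{l+1}.
\]
Hence $\theta^{k-l}\geq2/3$, and $z_k\leq2\Delta_l\leq3\Delta_k$.
\end{proof}

On the path of Example~\ref{ex:path}, Theorem~\ref{thm:unsat} allows $\omega\tau$ of order $1/N$ with three levels. The inter-event time guaranteed in \cite{Wakaiki} is smaller than $\delta_i$, so its product with the rate is $O(N^{-4})$ by \eqref{eq:W}.

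The last result shows that the factor $1/D$ cannot be removed for protocols of this kind. Its proof is given in Appendix~A.

\begin{proposition}
\label{prop:unsat}
Let $G$ be the undirected path with $D+1$ vertices. Consider an interval-preserving protocol in which all agents sample at the times $k\tau$ with a common range $E(t)=E(0)e^{-\omega t}$, $\omega>0$, and all interior agents apply the same rule to their left and right readings. If no reading is saturated for any admissible initial state, then $\omega\tau\leq(2\log R)/D$.
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}
For first-order agents with noise-free saturating quantizers and equal clock speeds, three levels give exponential consensus on every fixed directed graph with a spanning tree, without messages or network knowledge. The supremum of the rates achievable on all such graphs depends only on the number of levels and the inter-event time, and we have determined it with and without the interval property. We have not decided whether the suprema are attained, whether anonymous agents can approach $\tau^{-1}\log R$, or how small the constant in \eqref{eq:main} can be made. Noise, clock drift, switching graphs, and high-order dynamics are not treated here.

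\appendix
\section*{Appendix A: Proof of Proposition~\ref{prop:unsat}}
Number the vertices $0,\dots,D$ along the path. Let $x_i(0)=iz$ with $z\coloneqq E(k_0\tau)/R$, where $k_0$ is so large that this initial state is admissible. If all initial states were equal, the interval property would force all inputs and readings to be zero. An agent therefore stays at rest as long as all its readings have been zero. By the choice of $z$, no agent moves before time $(k_0+1)\tau$.

We claim that for $h\in\mathbb{N}_0$, all agents at distance at least $h$ from both ends have the same input on $[0,(k_0+1+h)\tau)$. We have just shown this for $h=0$. If it holds for $h$, then the agents at distance at least $h+1$ from both ends obtain the same readings up to and including time $(k_0+1+h)\tau$. Hence it holds for $h+1$.

Take $h=\lfloor(D-1)/2\rfloor$. Both agents $h$ and $h+1$ are at distance at least $h$ from the ends, so their relative state at time $(k_0+1+h)\tau$ is still $z$. Since it is not saturated,
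\[
\frac{E(k_0\tau)}{R}\leq E(k_0\tau)e^{-\omega\tau(h+1)}.
\]
The assertion follows from $h+1\geq D/2$. \qed

\begin{thebibliography}{99}
\bibitem{Wakaiki} M.~Wakaiki, Self-triggered consensus of multi-agent systems with quantized relative state measurements, \emph{IET Control Theory Appl.} 18 (2024), 511--529. Statement numbers refer to arXiv:2210.02648.

\bibitem{DePersis} C.~De Persis and P.~Frasca, Robust self-triggered coordination with ternary controllers, \emph{IEEE Trans. Automat. Control} 58 (2013), 3024--3038.

\bibitem{Zhang} J.~Zhang, K.~You, and T.~Ba\c{s}ar, Distributed discrete-time optimization in multi-agent networks using only sign of relative state, arXiv:1709.08360.

\bibitem{Carli} R.~Carli, F.~Fagnani, P.~Frasca, and S.~Zampieri, Efficient quantization for average consensus, arXiv:0903.1337.

\bibitem{Li} T.~Li, M.~Fu, L.~Xie, and J.-F.~Zhang, Distributed consensus with limited communication data rate, \emph{IEEE Trans. Automat. Control} 56 (2011), 279--292.

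\bibitem{Compression} \emph{Average consensus with dynamic compression in bandwidth-limited directed networks}, arXiv:2508.06893.

\bibitem{Cheng} B.~Cheng, Y.~Lv, Z.~Li, and Z.~Duan, Discrete communication and control updating in event-triggered consensus, arXiv:2210.17313.

\bibitem{Brockett} R.~W.~Brockett and D.~Liberzon, Quantized feedback stabilization of linear systems, \emph{IEEE Trans. Automat. Control} 45 (2000), 1279--1289.

\bibitem{LiberzonNesic} D.~Liberzon and D.~Ne\v{s}i\'c, Input-to-state stabilization of linear systems with quantized state measurements, \emph{IEEE Trans. Automat. Control} 52 (2007), 767--781.

\bibitem{Cortes} J.~Cort\'es, Distributed algorithms for reaching consensus on general functions, \emph{Automatica} 44 (2008), 726--737.

\bibitem{CharronBost} B.~Charron-Bost and S.~Moran, MinMax algorithms for stabilizing consensus, \emph{Distrib. Comput.} 34 (2021), 195--206.

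\bibitem{Nussbaum} R.~D.~Nussbaum, Some remarks on a conjecture in parameter adaptive control, \emph{Systems Control Lett.} 3 (1983), 243--246.

\bibitem{Martensson} B.~M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.} 6 (1985), 87--91.

\bibitem{Tatikonda} S.~Tatikonda and S.~Mitter, Control under communication constraints, \emph{IEEE Trans. Automat. Control} 49 (2004), 1056--1068.
\end{thebibliography}

\end{document}
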